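\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand\sem[1]{\llbracket #1 \rrbracket}
\newcommand\lcp{\mathrm{lcp}}
\newcommand\dom{\mathrm{dom}}
\newcommand\row{\mathrm{row}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Aup}{\mathcal{A}_{\Up}}

\title{A Pigeonhole Proof for Learning Sequential Transducers
with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In active learning, a student identifies an unknown function by asking a
teacher for its values and by submitting conjectures, called equivalence
queries. Berthon, Boiret, P\'erez and Raskin gave an algorithm that learns a
subsequential string transducer when a regular superset of the domain is
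known. They proved that it terminates after at most $n$ equivalence queries,
where $n$ is the least size of a transducer that is correct on this superset.
Their proof rests on a theory of merging maps, muted transitions and open
completions. We show that a one-paragraph pigeonhole argument can replace
this theory, and that it applies to every implementation of the subroutines
of the algorithm. We also implement these subroutines with a SAT solver, by
truncating outputs.
\end{abstract}

\section{Introduction}

Since Angluin's $L^*$ algorithm~\cite{angluin}, membership and equivalence
queries have been used to learn many kinds of finite-state machines,
including subsequential transducers~\cite{vilar}. Equivalence queries are
the harder ones to answer in practice, so one would like to exploit any prior
knowledge of the target to ask fewer of them.

Berthon, Boiret, P\'erez and Raskin~\cite{bbpr} do so for a student who knows
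a regular language $\Up$ containing the domain of the target. Their main
theorem~\cite[Theorem~6]{bbpr} says that their algorithm terminates and asks
at most $n$ equivalence queries, where $n$ is the least number of states of a
transducer that agrees with the target on $\Up$. This number can be far
smaller than the size of any transducer for the target itself.

The hard part of the theorem is termination. The algorithm keeps refuting
transducers with at most $n$ states, but there are infinitely many of those,
since outputs have unbounded length. In~\cite{bbpr}, this is overcome by
restricting the search to special transducers, built from \emph{merging maps}
and their \emph{open completions}. One then shows that the restriction loses
nothing, and that only finitely many special transducers are ever considered.
In this work, we prove termination without restricting the search.

\subsubsection*{Related work.}

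For automata, the difficulty does not arise. When learning from a teacher who
may decline to answer~\cite{leucker}, one can bound the number of refuted
conjectures by counting automata, as Laumen, Snel and Vaandrager
do~\cite{laumen}. There are also finitely many Mealy machines of each size.
For those, Abel and Reineke~\cite{abel} obtained an earlier guarantee of the
same type as that of~\cite{bbpr}.

Our key lemma states a version for functions of Wright's \emph{finite
elasticity}~\cite{wright}. It is close to the existence of finite test sets
for transducers with a bounded number of states, which Culik and
Karhum\"aki~\cite{culik} derive from Ehrenfeucht's compactness property of
word equations~\cite{albert}. We need no such result, because we compare all
transducers with one fixed function. We only use that an observed output
bounds the outputs along the corresponding run, a fact that also
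underlies~\cite[Proposition~17]{bbpr}.

Two of our auxiliary lemmas are classical, and we prove them to keep the paper
self-contained. Lemma~\ref{lem:repairs} follows the usual analysis of
observation tables~\cite{angluin,vilar}, with the remark of Maler and
Pnueli~\cite{maler} that rows stay distinct when counterexamples are added as
columns. Lemma~\ref{lem:small} is Sch\"utzenberger's pumping
argument~\cite{schutzenberger}.

\subsubsection*{Contributions.}

We give a short proof of the main theorem of~\cite{bbpr}, for the same
algorithm and with the same bound. The count of equivalence queries is theirs.
What changes is the proof of termination, which now rests on
Lemma~\ref{lem:pigeonhole}. It needs neither merging maps, nor the
translations between maps and transducers, nor muted and open transitions. It
thus bypasses Lemmas~7 and~12 and Propositions~8, 13 and~17 of~\cite{bbpr}.

Since our proof uses only the specification of the subroutines, it holds for
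any implementation of them. Sections~\ref{sec:truncation} and~\ref{sec:sat}
provide a simple one, which recovers the effectiveness
result~\cite[Proposition~14]{bbpr} with the same complexity. No result
of~\cite{bbpr} is used.

\section{Preliminaries}

We fix finite input and output alphabets $\Sigma$ and $\Gamma$. A
\emph{skeleton} is a deterministic finite automaton over $\Sigma$ whose
transition function may be partial. Its \emph{edges} are its transitions, one
arrow entering the initial state, and one arrow leaving each final state. The
\emph{run} of an accepted word is the sequence of edges it follows, including
the entering arrow and the leaving arrow.

A \emph{(subsequential) transducer} $\calM$ is a skeleton in which every edge
carries an \emph{output} in $\Gamma^*$. If the skeleton accepts $u$, then
$\sem{\calM}(u)$ is the concatenation of the outputs along the run of $u$. In
particular, each of these outputs is a factor of $\sem{\calM}(u)$. Otherwise,
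$\sem{\calM}(u)=\bot$. We treat every partial function as taking the value
$\bot$ outside its domain, and we set $w\cdot\bot=\bot$. Two transducers
\emph{differ} on $u$ if their values on $u$ are distinct.

\paragraph{Assumptions.}
The \emph{size} $|\calM|\geq 1$ of a transducer is its number of states. We
name the states $1,\dots,|\calM|$, so there are finitely many skeletons of each
size. In~\cite{bbpr}, transducers are taken to be trim. We do not require
this, but our proof of the theorem reads the same under either convention.

\paragraph{Active learning.}
The target is a function $\tau=\sem{\calN}$, for an unknown transducer
$\calN$. A transducer $\calM$ is \emph{right} on $u$ if
$\sem{\calM}(u)=\tau(u)$, and \emph{wrong} on $u$ otherwise. A
\emph{membership query} on $u$ returns $\tau(u)$. An \emph{equivalence query}
on a transducer returns a word on which it is wrong, or reports that there is
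none.

\paragraph{Side information about the domain.}
The student is given a complete deterministic automaton $\Aup$ for a language
$\Up\supseteq\dom(\tau)$. A \emph{solution} is a transducer $\calM$ that is
right on all of $\Up$, that is, whose restriction $\sem{\calM}_{|\Up}$ equals
$\tau$. Throughout, $n$ is the least size of a solution. The usual product
$\Aup\times\calM$ computes $\sem{\calM}_{|\Up}$. Hence an equivalence query on
$\Aup\times\calM$ either confirms that $\calM$ is a solution, or returns a word
of $\Up$ on which $\calM$ is wrong.

\section{Learning transducers with side information}\label{sec:learning}

We first recall the algorithm of~\cite{bbpr}. It maintains two finite sets
$P,S\subseteq\Sigma^*$, which contain $\varepsilon$ and only grow. The
\emph{observation table} $T$ has an entry for each $x\in(P\cup P\Sigma)S$. If
$x\notin\Up$, the entry is $\#$. Otherwise it is $\tau(x)$, obtained by a
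membership query, and we say that $x$ is \emph{observed}.

\begin{definition}[Candidate]
A transducer is \emph{compatible} with $T$ if it is right on every observed
word. A \emph{candidate} for $T$ is a compatible transducer of least size.
\end{definition}

\paragraph{Table repairs.}
The algorithm starts each round with the usual checks on its table, in which
$\#$ is read as $\bot$. For $u\in P\cup P\Sigma$, let $\row_T(u)$ be the map
$v\mapsto\tau(uv)$ on $S$. Let $\lcp_T(u)$ be the longest common prefix of its
values in $\Gamma^*$, undefined if there are none. We write $u\equiv_T u'$ if
the two rows become equal once these prefixes are removed from their values.
Prepending a word to all values of a row prepends it to their longest common
prefix, so
\begin{equation}\label{eq:rows}
u\equiv_T u'
\iff
\exists\, w,w',r:\quad
\row_T(u)=w\cdot r \ \text{ and }\ \row_T(u')=w'\cdot r,
\end{equation}
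where $w,w'\in\Gamma^*$ and $r\colon S\to\Gamma^*\cup\{\bot\}$. For
$u,u'\in P$, $a\in\Sigma$ and $v,v'\in S$ (possibly equal), the witnesses of a
failed check are as follows.
\begin{itemize}
\item $(u,a,v,v')$ witnesses \emph{non-$\lcp$-consistency} if $\tau(uav)$ and
$\tau(uav')$ are in $\Gamma^*$, and $\lcp_T(u)$ is undefined or is not a
common prefix of them.
\item $(u,u',a,v)$ witnesses \emph{non-$\equiv$-consistency} if
$u\equiv_T u'$ but $ua\not\equiv_T u'a$, as seen in column $v$. How $v$ is
chosen will not matter.
\item $ua$ witnesses \emph{non-closure} if it is $\equiv_T$-equivalent to no
word of $P$.
\end{itemize}

\paragraph{Learning algorithm.}
Algorithm~\ref{alg:learn} calls two subroutines. MinGen($T$) returns a
candidate for $T$. CompetingMinGen($T$) returns a word of $\Up$ on which two
candidates for $T$ differ, or reports that there is none. We assume nothing
else about them. We say that a line \emph{fires} when its test succeeds.

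\begin{algorithm}
\caption{The learning algorithm of~\cite{bbpr}}\label{alg:learn}
\begin{algorithmic}[1]
\State $P:=\{\varepsilon\}$, $S:=\{\varepsilon\}$
\While{true}
  \If{some $(u,a,v,v')$ witnesses non-$\lcp$-consistency}
    add $av,av'$ to $S$
  \ElsIf{some $(u,u',a,v)$ witnesses non-$\equiv$-consistency}
    add $av$ to $S$
  \ElsIf{some $ua$ witnesses non-closure}
    add $ua$ to $P$
  \ElsIf{CompetingMinGen($T$) returns a word $u$}
    add all suffixes of $u$ to $S$
  \Else{ } $\calM:={}$MinGen($T$); ask an equivalence query on
    $\Aup\times\calM$
    \If{the teacher returns a word $u$}
      add all suffixes of $u$ to $S$
    \Else{ } return $\calM$
    \EndIf
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all choices of witnesses, of subroutine answers and of counterexamples,
Algorithm~\ref{alg:learn} terminates, asks at most $n$ equivalence queries,
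and returns a solution of size $n$.
\end{theorem}

The proof uses two lemmas. The first is routine, and is proved in
Appendix~\ref{app:repairs}.

\begin{lemma}\label{lem:repairs}
In any execution, lines 3--5 fire finitely often.
\end{lemma}

The second says that a student who never repeats a mistake, and whose
transducers have bounded size, makes finitely many mistakes.

\begin{lemma}\label{lem:pigeonhole}
There is no infinite sequence $(\calM_i,u_i)_{i\geq0}$ of transducers of size
at most $n$ and input words such that, for all $i<j$, $\calM_i$ is wrong on
$u_i$ and $\calM_j$ is right on $u_i$.
\end{lemma}

\begin{proof}
Suppose there is one. Every infinite subsequence has the same property, so we
may assume that all $\calM_i$ have the same skeleton. This skeleton accepts
every $u_i$, because $\calM_i$ and $\calM_{i+1}$ differ on $u_i$. Passing to a
subsequence again, we may assume that the runs of all $u_i$ use the same set
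$E$ of edges. For $j\geq1$ we have $\sem{\calM_j}(u_0)=\tau(u_0)$, so in
$\calM_j$ every edge of $E$ outputs a factor of the word $\tau(u_0)$. This word
has finitely many factors, so there are $1\leq i<j$ such that $\calM_i$ and
$\calM_j$ have the same output on each edge of $E$. Then
$\sem{\calM_i}(u_i)=\sem{\calM_j}(u_i)=\tau(u_i)$, a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
A solution is compatible with every table. Hence candidates always exist and
have size at most $n$. Moreover, a word $u$ obtained at line~6 or~8 lies in
$\Up$ and is added to $S$. As $\varepsilon\in P$, it is observed from then on,
and all later candidates are right on it.

\emph{Equivalence queries.}
Suppose that $\calM$ is submitted when the table is $T$, that the teacher
returns $u$, and that $\calM'$ is submitted later. Then $\calM'$ is compatible
with $T$ and differs from $\calM$ on $u\in\Up$. Line~6 did not fire on $T$, so
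$\calM'$ is not a candidate for $T$, which means that $|\calM'|>|\calM|$. The
submitted sizes thus increase strictly within $\{1,\dots,n\}$, and there are at
most $n$ equivalence queries.

\emph{Termination.}
By this bound and Lemma~\ref{lem:repairs}, an infinite execution would fire
line~6 infinitely often, on words $u_0,u_1,\dots$ When $u_i$ is returned, two
current candidates differ on it, so one of them, say $\calM_i$, is wrong on
$u_i$. All later candidates are right on $u_i$. This contradicts
Lemma~\ref{lem:pigeonhole}. So the algorithm reaches line~9. The transducer it
returns is both a solution and a candidate, and therefore has size $n$.\qed
\end{proof}

\section{Truncating outputs to guess a minimal transducer}
\label{sec:truncation}

To run the algorithm, we need to compute its two subroutines. A table may have
infinitely many candidates, so we reduce the search to a finite set. Let
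$\ell$ be the greatest length of an entry of $T$ in $\Gamma^*$, or $0$ if there
is no such entry.

\begin{definition}[Short transducer]
A transducer is \emph{short} if the outputs of all its edges have length at
most $\ell+1$.
\end{definition}

Observed words never produce an output longer than $\ell$, so longer outputs
can be cut. We keep one extra letter to detect the words on which cutting makes
a difference.

\begin{lemma}\label{lem:truncation}
Every table has a short candidate. If two candidates differ on a word $u$,
then two short candidates differ on $u$.
\end{lemma}

The length of the distinguishing word can be bounded as well.

\begin{lemma}\label{lem:small}
If two transducers of size $k$ differ on a word of $\Up$, then they differ on
a word of $\Up$ of length less than $2(k+1)^2|\Aup|$.
\end{lemma}

The proofs are in Appendices~\ref{app:truncation} and~\ref{app:small}.

\section{Encoding into SAT}\label{sec:sat}

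By the Cook--Levin theorem~\cite{cook}, the search for an object of polynomial
size with a property checkable in polynomial time reduces, in polynomial time,
to finding a satisfying assignment of a Boolean formula. The last two lemmas
put both subroutines in this form.

\begin{proposition}\label{prop:effective}
Let $T$ be a table whose candidates have size $k$. Then MinGen($T$) and
CompetingMinGen($T$) can be computed with $k+1$ calls to a SAT solver, in time
polynomial in $k$ and the sizes of $T$, $\Aup$ and the alphabets.
\end{proposition}

\begin{proof}
For $j=1,2,\dots$, search for a short transducer of size $j$ compatible with
$T$. It has a description of polynomial size, and compatibility is checked by
running it on the observed words. By Lemma~\ref{lem:truncation}, the first
success occurs at $j=k$, and it gives MinGen($T$). Then search for two short
compatible transducers of size $k$ and a word of $\Up$, of length less than
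$2(k+1)^2|\Aup|$, on which they differ. By Lemmas~\ref{lem:truncation}
and~\ref{lem:small}, this succeeds exactly when two candidates differ on a word
of $\Up$. This gives CompetingMinGen($T$).\qed
\end{proof}

\paragraph{Note on complexity.}
The tree of all prefixes of words in $(P\cup P\Sigma)S$, with the observed
outputs placed on leaving arrows, is a compatible transducer. So $k$ is
polynomial in the size of $T$, and both subroutines run in polynomial time with
an $\mathbf{NP}$ oracle, as in~\cite{bbpr}.

This implementation also gives an explicit count. Two candidates cannot differ
on an observed word, so line~6 fires at most once for each word of length less
than $2(n+1)^2|\Aup|$. For subroutines that return such short words, this count
can replace Lemma~\ref{lem:pigeonhole}.

\section{Conclusion}

The guarantee of Berthon, Boiret, P\'erez and Raskin follows from two facts.
Each failed equivalence query increases the size of the candidates, and
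candidates of bounded size cannot be refuted forever. The second fact holds
because there are finitely many skeletons of each size and finitely many
factors of each word. Neither fact depends on the table repairs, so
Theorem~\ref{thm:main} remains true if lines 3--5 are deleted.

Our bound on the number of times line~6 fires is exponential. The question
raised in~\cite{bbpr} of finding tight bounds on membership queries and solver
calls is not settled here.

\appendix

\begin{center}
{\Large Appendix}
\end{center}

\section{Proof of Lemma~\ref{lem:repairs}}\label{app:repairs}

\begin{proof}
\emph{Line 4.}
By~\eqref{eq:rows}, equivalent rows stay equivalent when columns are deleted.
So inequivalent rows stay inequivalent as $S$ grows. A word is added to $P$
only at line~5, when it is equivalent to no word of $P$. Hence distinct words
of $P$ are never equivalent, and line~4 never fires.

\emph{Line 5.}
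Recall that $\tau=\sem{\calN}$. If $u$ and $u'$ lead $\calN$ to the same state
$q$, their rows are $w\cdot r$ and $w'\cdot r$, where $w,w'$ are the outputs
produced so far and $r(v)$ is the value produced from $q$ on $v$. If $\calN$
blocks on both words, both rows are constantly $\bot$. In either case
$u\equiv_T u'$. Hence $|P|\leq|\calN|+1$, and line~5 fires at most $|\calN|$
times.

\emph{Line 3.}
Once $\lcp_T(u)$ is defined, adding columns can only replace it by one of its
prefixes. After line~3 fires on $(u,a,v,v')$, the word $\lcp_T(u)$ is a common
prefix of $\tau(uav)$ and $\tau(uav')$, which was not the case before. So it
has just become defined or strictly shorter. This happens finitely often for
each of the finitely many words $u$ that ever enter $P$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:truncation}}\label{app:truncation}

\begin{proof}
Let $\calM$ be any candidate, and let $\calM^{(j)}$ be obtained by cutting each
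output longer than $j$ to its first $j$ letters. The skeleton is unchanged. On
the run of an accepted observed word, all outputs have length at most $\ell$.
So $\calM^{(\ell)}$ and $\calM^{(\ell+1)}$ are compatible with $T$, and both
are short candidates.

Suppose that all short candidates have the same value $y$ on $u$. If $\calM$
accepts $u$, then no output on its run is longer than $\ell$, since otherwise
$\sem{\calM^{(\ell+1)}}(u)$ would be longer than $\sem{\calM^{(\ell)}}(u)$. If
$\calM$ rejects $u$, so does $\calM^{(\ell)}$. In both cases
$\sem{\calM}(u)=\sem{\calM^{(\ell)}}(u)=y$. As $\calM$ was arbitrary, no two
candidates differ on $u$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

\begin{proof}
Let $u$ be a shortest word of $\Up$ on which the transducers $\calM_1$ and
$\calM_2$ differ. Map each word to the triple of states it reaches in
$\calM_1$, $\calM_2$ and $\Aup$, counting ``blocked'' as an extra state of each
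transducer. There are $m=(k+1)^2|\Aup|$ triples. Suppose that $|u|\geq2m$. Then
three prefixes of $u$ have the same triple. Write them as $x$, $xy$ and $xyz$,
where $u=xyzt$ and $y,z$ are nonempty.

The shorter words $xt$, $xyt$ and $xzt$ have the same triple as $u$. So they
lie in $\Up$, and by minimality $\calM_1$ and $\calM_2$ agree on them. It
follows that both transducers accept $u$ or both reject it. As they differ on
$u$, both accept it.

Write $\sem{\calM_i}(u)=x_iy_iz_it_i$ according to the four parts of the run,
with the entering arrow in the first part and the leaving arrow in the last.
The two middle parts are loops on the same state, so the values of $\calM_i$ on
$xyt$, $xt$ and $xzt$ are $x_iy_it_i$, $x_it_i$ and $x_iz_it_i$. In the free
group over $\Gamma$,
\[
x_iy_iz_it_i=(x_iy_it_i)\,(x_it_i)^{-1}\,(x_iz_it_i).
\]
The right-hand side is the same for $i=1$ and $i=2$. Hence $\calM_1$ and
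$\calM_2$ agree on $u$, a contradiction.\qed
\end{proof}

\end{document}
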